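# Strong convergence of Mann's iteration on nonexpansive retracts for an open dense set of norms on $L_p$ and related spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity terms are added to Mann's iteration because the unmodified iteration may fail to converge in norm. We show that, on nonexpansive retracts, this failure is confined to a nowhere dense set of norms. Let $X$ be $\ell_p$, $L_p[0,1]$, a Sobolev space $W^{m,p}(\Omega)$ or a Schatten class $S_p$, where $1<p<\infty$. For an open dense set of equivalent norms on $X$, Mann's iteration with constant step converges strongly for every nonexpansive self-mapping, with a fixed point, of a closed convex nonexpansive retract. So does the constant-step proximal point algorithm for every $m$-accretive operator with a zero. If such a norm is uniformly convex, the Cesàro means of these mappings converge strongly. If it is $q$-uniformly smooth, the scheme of Guan, Hu and Wang, with fixed positive weights and small nonsummable steps, converges strongly without its viscosity and steepest descent terms. The retract assumption cannot be omitted.

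**MSC:** 47H09; 47H10; 47J26; 46B03

**Keywords:** strong convergence; Mann iteration; nonexpansive retraction; strict pseudo-contraction; generic norm; $q$-uniformly smooth space

## 1 Introduction

All spaces are real. Let $X$ be a Banach space and $C\subset X$ a nonempty closed convex set. A mapping is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is the fixed point set of $T$. We call $C$ a *nonexpansive retract* if some nonexpansive $Q_C:X\to C$ is the identity on $C$. The case $C=X$ is included.

Let $1<q\le2$. The space $X$ is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$. We then write $j_q$ for the derivative of $\|\cdot\|^q/q$. For $\lambda>0$, a mapping $T:C\to C$ is a *$\lambda$-strict pseudo-contraction* if $A=I-T$ satisfies
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\qquad x,y\in C.\tag{1.1}$$

For a nonexpansive $T$ with a fixed point, consider Mann's iteration
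$$x_{n+1}=(1-t)x_n+tTx_n,\qquad 0<t<1.\tag{1.2}$$
In uniformly convex spaces with Fréchet differentiable norm it converges weakly (Reich [1]), as do the Cesàro means of $T^nx$ (Bruck [2]). Strong convergence requires extra assumptions in the classical results, such as compactness [3] or oddness [4] of $T$. Genel and Lindenstrauss [5] showed that it can fail in $\ell_2$. There are related counterexamples for the proximal point algorithm [6], alternating projections [7] and Cesàro means of firmly nonexpansive iterates [8].

This has led to many modifications of (1.2), including Moudafi's viscosity method [9]. Extending a Hilbert space result of Song et al. [10], Guan, Hu and Wang [11] considered, in $q$-uniformly smooth spaces,
$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)B_nx_n,\qquad B_n=\sum_i\mu_i^{(n)}T_i,\\ x_{n+1}=Q_C\big[\alpha_n\gamma\phi(x_n)+\gamma_n(\alpha I+(1-\alpha)B_n)x_n+((1-\gamma_n)I-\alpha_nF)y_n\big].\end{cases}\tag{1.3}$$
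Here the $T_i$ are strict pseudo-contractions, $\phi$ is a Meir-Keeler contraction and $F$ is Lipschitz and strongly accretive. They replaced the condition $C+C\subset C$ of [10] by the existence of a sunny nonexpansive retraction $Q_C$.

Under that hypothesis every nonexpansive self-mapping of $C$ extends to all of $X$. This is automatic in Hilbert space but is a real constraint elsewhere, which suggests two questions.

**Question 1** Can the existence of $Q_C$ force (1.2), or (1.3) with $\alpha_n=0$, to converge strongly?

**Question 2** Among the equivalent norms on $\ell_2$, $L_p$ or $W^{m,p}$, is the behavior found in [5] typical or exceptional?

We answer both questions for spaces satisfying the following conditions.

- **(H1)** $X$ is $q$-uniformly smooth and has modulus of convexity of power type.
- **(H2)** $X$ has a complemented subspace isomorphic to $Y=\ell_{r'}$, where $1<r<\infty$ and $1/r+1/r'=1$.
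- **(H3)** There is a Hölder injection, with Hölder inverse, of the unit sphere of $X$ into $\ell_2$.

For $1<p<\infty$, these hold in $\ell_p$ and $L_p[0,1]$, where (H3) is given by the Mazur map [12, Chapter 9]. They hold in $W^{m,p}(\Omega)$, which is a subspace of a separable $L_p$ space and contains a disjointly supported sequence. They also hold in $S_p$, by [13, 14] and the diagonal copy of $\ell_p$.

We define a finite configuration called a ladder, and call a norm *rigid* if it admits no long and accurate ladders. Under (H1)-(H3), the rigid norms are open and dense among all equivalent norms (Theorem 3.1). For rigid norms we prove strong convergence on nonexpansive retracts, with no compactness or symmetry assumption on the mappings (Theorems 3.2 and 3.3).

## 2 Preliminaries

The set $\mathcal N(X)$ of equivalent norms carries the metric $\sup_{x\ne0}|\log(\|x\|_1/\|x\|_2)|$.

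We write $\widetilde X$ for the ultrapower of $X$ along a fixed free ultrafilter on $\mathbb N$; see [15]. Bounded operators keep their names on ultrapowers. A space is uniformly convex if and only if its ultrapower is strictly convex, and then $(\widetilde X)^*=\widetilde{X^*}$. In particular, the sum of a uniformly convex norm and an equivalent norm is uniformly convex.

**Lemma 2.1** [16] *If $X$ is $q$-uniformly smooth, there are constants $C_q$ and $K$ such that, for all $x,y\in X$,*
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q,\qquad \|j_q(x)-j_q(y)\|\le K\|x-y\|^{q-1}.$$

For a smooth norm, let $S^*$ be the dual unit sphere and let $Jx\in S^*$ be the norming functional of $x\neq0$. We call a norm *regular* if it is $q$-uniformly smooth and uniformly convex, and there are $K>0$ and $\gamma\in(0,1]$ such that
$$\|u-Jx\|\le K(1-\langle x,u\rangle)^\gamma,\qquad \|x-y\|\le K\|Jx-Jy\|^\gamma\tag{2.1}$$
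for all unit vectors $x,y$ and all $u\in S^*$. Taking $u=Jy$ shows that $J$ is then $\gamma$-Hölder on the unit sphere.

**Lemma 2.2** *Under* (H1), *the regular norms are dense in $\mathcal N(X)$.*

*Proof* Let $|\cdot|$ be the original norm, with convexity of power type $p_0$, and let $\|\cdot\|_0\in\mathcal N(X)$. Define $\|\cdot\|_1$ through its dual norm by
$$\|u\|_{1,*}^{q'}=\|u\|_{0,*}^{q'}+\varepsilon|u|_*^{q'},\qquad 1/q+1/q'=1.$$
This dual norm is $q'$-uniformly convex, so $\|\cdot\|_1$ is $q$-uniformly smooth. Hence $\|\cdot\|=\|\cdot\|_1+\varepsilon|\cdot|$ is $q$-uniformly smooth and uniformly convex, and it tends to $\|\cdot\|_0$ as $\varepsilon\to0$.

The first inequality in (2.1) follows from the $q'$-uniform convexity of its dual, because $\|u+Jx\|\ge1+\langle x,u\rangle$. For unit vectors $x,y$ and some $K',K''>0$,
$$\|Jx-Jy\|\ge\langle x,Jx-Jy\rangle\ge\varepsilon\big(|x|-\langle x,J_{|\cdot|}y\rangle\big)\ge\frac1{K'}\left|\frac x{|x|}-\frac y{|y|}\right|^{p_0}\ge\frac{\|x-y\|^{p_0}}{K''}.$$
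This gives the second inequality. □

The next lemma combines two standard devices, tensor powers and the Mazur map. For nonnegative unit vectors $f,g\in\ell_r$, define their *overlap* by $\omega(f,g)=\sum_i(f(i)g(i))^{r/2}$. Since $\|\min(f,g)\|^r\le\omega(f,g)$, a fixed number of such vectors with overlaps tending to zero are asymptotically disjointly supported.

**Lemma 2.3** *Assume* (H3) *and give $X$ a regular norm. There are $K>0$, $\gamma\in(0,1]$ and maps $f_d$ $(d\in\mathbb N)$ from $S^*$ to the nonnegative unit vectors of $\ell_r$ such that:*

(i) $\|f_d(u)-f_d(u')\|\le Kd\|u-u'\|^\gamma$;

(ii) $\omega(f_d(u),f_d(u'))\le\exp(-d\|u-u'\|^{1/\gamma}/K)$;

(iii) *if $u_1,\dots,u_N$ are $\rho$-separated, then*
$$\Big\|\frac1N\sum_{i=1}^Nf_d(u_i)\Big\|\le K\Big(\frac1N+\exp(-d\rho^{1/\gamma}/K)\Big)^\gamma .$$

*Proof* By (2.1), (H3) and radial projection, $S^*$ has a bounded bi-Hölder embedding into $\ell_2$. Append a coordinate equal to $1$, normalize, and split each coordinate into its positive and negative parts. This gives a bi-Hölder embedding $h$ into the nonnegative unit vectors of $\ell_2$.

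Put $\theta_d(u)=h(u)^{\otimes d}$, identify $\mathbb N^d$ with $\mathbb N$, and let $f_d=\theta_d^{2/r}$ coordinatewise. Then
$$\|\theta_d(u)-\theta_d(u')\|_2\le d\|h(u)-h(u')\|_2,\qquad \omega(f_d(u),f_d(u'))=\big(1-\tfrac12\|h(u)-h(u')\|_2^2\big)^d.$$
The Mazur map is Hölder, so (i) and (ii) follow for small $\gamma$.

For (iii), put $m_s=(N^{-1}\sum_i\theta_d(u_i)^s)^{1/s}$ coordinatewise. The $r$th power of the left side of (iii) is $\|m_{2/r}\|_2^2$. Moreover,
$$\|m_2\|_2=1,\qquad \|m_1\|_2^2\le N^{-1}+\exp(-d\rho^{1/\gamma}/K).$$
If $r\ge2$, use $m_{2/r}\le m_1$. If $r<2$, use $m_{2/r}\le m_1^{r-1}m_2^{2-r}$ and Hölder's inequality. □

**Definition 2.1** An *$(M,\eta)$-ladder* consists of points $x_1,\dots,x_M$ with mutual distances in $[1,1+\eta]$, and $(1+\eta)$-Lipschitz maps $R_1,\dots,R_M:X\to X$, such that
$$\|R_cx_a-x_{\max(a,c)}\|\le\eta\qquad(a\ne c).$$
A norm is *rigid* if, for some $M$ and $\eta>0$, it has no $(M,\eta)$-ladder.

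The usual norm of $\ell_p$ is not rigid. Take $x_a=2^{-1/p}e_a$ and $R_cz=\|(z_1,\dots,z_c)\|_p\,e_c+\sum_{i>c}z_ie_i$.

**Lemma 2.4** *Suppose that a uniformly convex norm is not rigid. Let $M,k\in\mathbb N$ and $\zeta>0$. Then there are a $k$-dimensional subspace $L$, vectors $v_1,\dots,v_M$ of norm at most $2$, and $(1+\zeta)$-Lipschitz maps $D_2,\dots,D_M:X\to X$ such that:*

(i) *the vectors $v_a$ and $v_a-v_b$ $(a\ne b)$ are at distance at least $1/4$ from $L$;*

(ii) *for $a<c$, $t\in[0,1]$ and $l\in L$ with $\|l\|\le3$,*
$$\|D_c(l+tv_a)-(l+tv_c)\|\le\zeta,\qquad \big|\|l+tv_a\|-\|l+tv_c\|\big|\le\zeta.$$

*Proof* By volume comparison, a set with mutual distances in $[1,2]$ has at most $11^m$ points within $1/4$ of an $m$-dimensional affine subspace.

For large $n$, take a $(2n,1/n)$-ladder. From its last $n$ points choose $p_0,\dots,p_k$, each at distance more than $1/4$ from the affine hull of the preceding ones. Translate the ladder so that their barycenter is $0$. Let $L$ be their span and $\Delta$ their convex hull. All ladder points now have norm at most $2$. The simplex $\Delta$ contains a ball of $L$ about $0$ whose radius $\varrho\in(0,1]$ depends only on $k$.

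On the domain in (ii), the functions $(l,t)\mapsto\|l+tx_a\|$, $a\le n$, are uniformly bounded and uniformly Lipschitz. The covering numbers of this domain are bounded in terms of $k$. Hence these functions agree up to $o(1)$ on a set of indices whose size tends to infinity with $n$. By the counting bound, $M$ of these indices give points $v_1,\dots,v_M$ satisfying (i). Keep their order and renumber their maps as $R_1,\dots,R_M$.

Pass to the ultrapower over $n$, which is strictly convex. There, a nonexpansive map preserving the distance between two points is affine on the segment joining them, as in [2]. Thus $R_c$ fixes $\Delta$. For $p\in\Delta$ and $a<c$ we have $R_cv_a=v_c$ and $\|v_a-p\|=\|v_c-p\|$, so
$$R_c((1-t)p+tv_a)=(1-t)p+tv_c,\qquad 0\le t\le1.$$
For suitable $n$, this identity therefore holds in $X$ with arbitrarily small error, uniformly in $p,t,a,c$.

Put $\sigma=\varrho/6$ and $D_cz=\sigma^{-1}R_c(\sigma z)$. Since $\sigma(l+tv_a)=(1-\sigma t)p+\sigma tv_a$ with $p=\sigma l/(1-\sigma t)\in\Delta$, assertion (ii) follows. □

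Under (H2), the isomorphism $Y\cong Y^4$ gives bounded linear operators $E_\nu:Y\to X$ and $V_\nu:\ell_r\to X^*$, $0\le\nu\le3$, with
$$E_\nu^*V_\nu=I,\qquad E_\mu^*V_\nu=0\quad(\mu\ne\nu).\tag{2.2}$$
We fix them, and always keep the usual norms on $Y$ and $\ell_r$.

**Definition 2.2** A *dual $(M,\eta)$-ladder* consists of unit vectors $\varphi_0,\varphi_1,g_1,\dots,g_M\in\ell_r$ with $\|g_a-g_b\|\ge1/2$ for $a\ne b$, and $(1+\eta)$-Lipschitz maps $D_2,\dots,D_M:X\to X$ fixing $0$, such that
$$|\langle D_cz-z,V_\nu\varphi_\nu\rangle|\le\eta\quad(\nu=0,1),\qquad \langle D_cz,V_2g_c\rangle\ge\langle z,V_2g_a\rangle-\eta\tag{2.3}$$
for $\|z\|\le1$ and $a<c$. A norm is *dually rigid* if, for some $M$ and $\eta>0$, it has no dual $(M,\eta)$-ladder.

Rigidity and dual rigidity are open conditions in $\mathcal N(X)$. Indeed, an $(M,\eta/2)$-ladder of either kind for a sufficiently close norm rescales to an $(M,\eta)$-ladder for the given norm.

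## 3 Main results

We perturb the norm twice. The first perturbation adds small faces to the unit ball and excludes dual ladders. The second makes the norming functionals oscillate rapidly, so that ladders would produce dual ladders.

**Lemma 3.1** *Under* (H2), *every uniformly convex norm $\|\cdot\|_0\in\mathcal N(X)$ is a limit of dually rigid norms.*

*Proof* Let $B_0$ and $B_Y$ be the unit balls of $\|\cdot\|_0$ and $Y$. For small $\varepsilon>0$, put
$$P_1=-E_3+\varepsilon E_2,\qquad P_2=2E_3+\varepsilon E_2+\varepsilon E_1.$$
Let $\|\cdot\|$ be the norm whose unit ball is the weakly compact set
$$B=B_0+\varepsilon P_1(B_Y)+\varepsilon P_2(B_Y).\tag{3.1}$$
Its distance from $\|\cdot\|_0$ is $O(\varepsilon)$.

Suppose that it has a dual $(n,1/n)$-ladder for every $n$. In the ultrapowers we obtain $\varphi_0,\varphi_1$, an infinite sequence $(g_a)$, and nonexpansive maps $D_c$ fixing $0$, which satisfy (2.3) with $\eta=0$. Formula (3.1) persists, and we work in the ultrapowers from now on. Let $h$ and $h_a$ be the unit vectors of $\widetilde Y$ norming $\varphi_1$ and $g_a$, respectively.

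*Step 1. Two invariant faces.* Let $y$ be the unique maximizer of $V_0\varphi_0$ on $B_0$. By (2.2), the maximizers of $V_0\varphi_0$ on $B$ form the set
$$\Gamma=y+\varepsilon P_1(B_Y)+\varepsilon P_2(B_Y).$$
The maximizers of $V_1\varphi_1$ on $\Gamma$ form the set
$$\Gamma'=y+\varepsilon P_1(B_Y)+\varepsilon P_2h.$$
Each $D_c$ maps $B$ into $B$ and preserves both functionals on $B$. It therefore leaves $\Gamma$ and $\Gamma'$ invariant.

*Step 2. The action on these faces.* The functional $V_2g_a$ is maximized on $\Gamma$ and $\Gamma'$ at
$$z_a=y+\varepsilon P_1h_a+\varepsilon P_2h_a\quad\text{and}\quad z_a'=y+\varepsilon P_1h_a+\varepsilon P_2h,$$
respectively. Put $w_a=E_3(h_a-h)$. Passing to a subsequence, we may assume that $\langle z_a,V_2g_a\rangle$ and $\langle z'_a,V_2g_a\rangle$ converge, and that $\|w_a\|_0\to\ell$.

Write $D_cz_a=y+\varepsilon P_1h'+\varepsilon P_2h''$ with $h',h''\in B_Y$. As $a\to\infty$ with $c>a$, (2.3) gives
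$$\varepsilon^2\big(2-\langle h'+h'',g_c\rangle\big)=\langle z_c-D_cz_a,V_2g_c\rangle\le\langle z_c,V_2g_c\rangle-\langle z_a,V_2g_a\rangle\to0.$$
By uniform convexity of $\widetilde Y$, both $h'-h_c$ and $h''-h_c$ tend to zero. Thus $D_cz_a-z_c\to0$. The same argument on $\Gamma'$ gives $D_cz'_b-z'_c\to0$ as $b\to\infty$ with $c>b$. Hence, for $a<b<c$ and $a\to\infty$,
$$\|z_c-z'_c\|\le\|z_a-z'_b\|+o(1).\tag{3.2}$$

*Step 3. The contradiction.* Direct computation gives
$$z_c-z_c'=\varepsilon\big(2w_c+O(\varepsilon)\big),\qquad z_a-z_b'=\varepsilon\big(w_a+w_b+O(\varepsilon)\big).$$
The duality map of $\widetilde Y$ is uniformly continuous on the sphere, and $E_3$ is an isomorphic embedding. So the $w_a$ are bounded and separated, with constants independent of $\varepsilon$. Uniform convexity of $\|\cdot\|_0$ yields
$$\limsup\|w_a+w_b\|_0\le2\ell-\delta,$$
where $\delta>0$ is independent of $\varepsilon$. Now (3.2) gives $2\ell\le2\ell-\delta+O(\varepsilon)$, which is false for small $\varepsilon$. □

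**Lemma 3.2** *Under* (H2) *and* (H3), *every regular, dually rigid norm $\|\cdot\|$ is a limit of rigid norms.*

*Proof* Fix $M,\eta$ for which there is no dual $(M,\eta)$-ladder. Choose one $\gamma$ for (2.1) and Lemma 2.3, and an integer $\kappa>2/\gamma^2$. For $n\in\mathbb N$, put $m_i=n^{\kappa^i}$ and
$$\delta_\nu=\frac1{m_{3\nu}},\qquad t_\nu=\frac1{m_{3\nu+1}},\qquad d_\nu=m_{3\nu+2}\quad(\nu=0,1,2),\qquad s=\frac1{m_9}.$$
All estimates below are as $n\to\infty$, with constants independent of $n$. For $u\in S^*$ and $x\in X$, define
$$\Phi_\nu(u)=f_{d_\nu}(u)-f_{d_\nu}(-u),\qquad G(u)=\sum_{\nu=0}^2\delta_\nu V_\nu\Phi_\nu(u),$$
$$\|x\|'=\tfrac12\|x\|+\tfrac12\sup_{u\in S^*}\langle x,u+G(u)\rangle.\tag{3.3}$$
The map $G$ is odd and $\sup\|G\|=O(1/n)$. So, for large $n$, $\|\cdot\|'$ is a uniformly convex norm at distance $O(1/n)$ from $\|\cdot\|$.

Suppose that $\|\cdot\|'$ is not rigid for infinitely many $n$. For these $n$, apply Lemma 2.4 to $\|\cdot\|'$ with $k=n$ and $\zeta=e^{-n}$, obtaining $L$, $v_a$ and $D_c$. In what follows, $J$, unit vectors and distances refer to $\|\cdot\|$.

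*Step 1. A region where $G$ almost annihilates $L$ and the $v_a$.* By volume comparison, the unit sphere of $L$ contains $N\ge2^{n-2}$ points $l_i$ that are $1/4$-separated. By (2.1), there is $\rho>0$, independent of $n$, such that the sets
$$U_i=\{u\in S^*:\|u-Jl_i\|\le\rho\}$$
are mutually $\rho$-separated.

Let $W$ consist of an Auerbach basis of $L$ together with $v_1,\dots,v_M$. For any choice of $u_i\in U_i$, nonnegativity of $f_d$ gives
$$\frac1N\sum_i|\langle w,V_\nu f_{d_\nu}(u_i)\rangle|\le\|V_\nu^*w\|\,\Big\|\frac1N\sum_if_{d_\nu}(u_i)\Big\|,$$
and the same holds with $-u_i$ in place of $u_i$. Since $d_\nu\ge n$, Lemma 2.3(iii) implies
$$\frac1N\sum_i\sum_{w\in W}|\langle w,G(u_i)\rangle|\le\beta.$$
Here $\beta$ is independent of the choice of the $u_i$ and decays exponentially in $n$. In particular, both $\beta$ and $\zeta$ are $o(\delta_2s)$.

Consequently, for some $i$, the inner sum is at most $\beta$ throughout $U_i$. Otherwise we could choose a violating point in every $U_i$. Put $l=l_i$ and $U=U_i$. Choose a unit vector $e\in L$ at distance $1$ from $\mathbb Rl$, and let
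$$\mathcal Y=\{l,\ l+t_0e,\ l+t_1e,\ l+t_2v_1,\dots,l+t_2v_M\}.$$
Then
$$|\langle y,G(u)\rangle|\le2\beta,\qquad y\in\mathcal Y,\ u\in U.\tag{3.4}$$

*Step 2. A first-order expansion.* Put $\Psi(y)=Jy+\frac12G(Jy)$. We claim that, uniformly for $y\in\pm\mathcal Y$ and $\|z\|\le2s$,
$$\|y+z\|'=\|y\|'+\langle z,\Psi(y)\rangle+o(\delta_2s).\tag{3.5}$$

By symmetry, assume $y\in\mathcal Y$. In the supremum in (3.3) at $y+z$, we need only consider those $u$ for which
$$\langle y+z,u+G(u)\rangle\ge\langle y+z,Jy+G(Jy)\rangle.$$
For these $u$, which include $Jy$, we have $\langle l,u\rangle\ge1-o(1)$. Thus $u\in U$ by (2.1). Using (3.4), the same inequality now gives $\langle y,u\rangle\ge\|y\|-O(s)$. Therefore
$$\|u-Jy\|=O(s^\gamma),\qquad \|G(u)-G(Jy)\|=O(d_2s^{\gamma^2}),$$
and both quantities are $o(\delta_2)$. By (3.4) again, the supremum equals
$$\|y\|+\langle z,Jy+G(Jy)\rangle+o(\delta_2s).$$
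The same argument with $G=0$ expands $\|y+z\|$. Averaging the two expansions and subtracting the case $z=0$ proves (3.5).

*Step 3. Inequalities for the maps.* Define $\widehat D_cz=s^{-1}(D_c(sz)-D_c0)$. These maps fix $0$ and are $(1+o(1))$-Lipschitz for $\|\cdot\|$.

Consider a pair $(y,y')$ with either $y=y'\in\pm\{l,\,l+t_0e,\,l+t_1e\}$, or $(y,y')=(l+t_2v_a,\,l+t_2v_c)$ and $a<c$. For $\|z\|\le1$, Lemma 2.4 gives
$$\|y'-s\widehat D_cz\|'\le\|y-sz\|'+O(\zeta),\qquad \|y'\|'=\|y\|'+O(\zeta).$$
Substituting (3.5), we obtain
$$\langle\widehat D_cz,\Psi(y')\rangle\ge\langle z,\Psi(y)\rangle-o(\delta_2).\tag{3.6}$$
Since $\Psi$ is odd, the pairs of the first kind give
$$|\langle\widehat D_cz-z,\Psi(y)\rangle|=o(\delta_2),\qquad y\in\{l,\,l+t_0e,\,l+t_1e\}.\tag{3.7}$$

*Step 4. Separating the three scales.* For $\|w\|\le3$, put $\xi_\nu(w)=\Phi_\nu(J(l+t_\nu w))-\Phi_\nu(Jl)$. Then
$$\Psi(l+t_\nu w)-\Psi(l)=\tfrac12\delta_\nu V_\nu\xi_\nu(w)+o(\delta_\nu).\tag{3.8}$$
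Indeed, $J$ changes by $O(t_\nu^\gamma)$. A term of $G$ with index $\mu<\nu$ changes by $O(d_\mu t_\nu^{\gamma^2})=O(\delta_\nu^{\kappa\gamma^2-1})$. A term with index $\mu>\nu$ has size $O(\delta_\mu)$. All of these are $o(\delta_\nu)$.

Let $(w,w')$ be $(e,0)$, $(v_a,0)$, or $(v_a,v_b)$ with $a\ne b$. Then $w-w'$ is at distance at least $1/5$ from $\mathbb Rl$. Passing to $X/\mathbb Rl$, we see that the normalizations of $l+t_\nu w$ and $l+t_\nu w'$ are at least $t_\nu/10$ apart for large $n$.

Now $d_\nu t_\nu^{1/\gamma^2}\to\infty$. By (2.1) and Lemma 2.3(ii), the four vectors
$$f_{d_\nu}(\pm J(l+t_\nu w)),\qquad f_{d_\nu}(\pm J(l+t_\nu w'))$$
have pairwise overlaps tending to zero. Hence $\|\xi_\nu(w)-\xi_\nu(w')\|\to4^{1/r}$.

Since $\xi_\nu(0)=0$, the norms of $\xi_0(e)$, $\xi_1(e)$ and $\xi_2(v_a)$ tend to $4^{1/r}$. Let $\varphi_0$, $\varphi_1$ and $g_a$ be their normalizations. Then $\|g_a-g_b\|\to1$ for $a\neq b$.

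Subtract the case $y=l$ of (3.7) from its other two cases, and from (3.6) for the pairs of the second kind. Use (3.8) and divide by $\delta_\nu$. This gives (2.3) for the maps $\widehat D_c$, with error $o(1)$. For large $n$ we thus have a dual $(M,\eta)$-ladder for $\|\cdot\|$, a contradiction. □

**Theorem 3.1** *Let $X$ satisfy* (H1)-(H3). *Then the rigid norms form an open dense subset of $\mathcal N(X)$. The rigid norms that are both $q$-uniformly smooth and uniformly convex are also dense.*

*Proof* By Lemmas 2.2 and 3.1, the open set of dually rigid norms is dense. By Lemma 2.2, its regular members are dense. Lemma 3.2 then shows that the open set of rigid norms is dense. One more application of Lemma 2.2 gives the last assertion. □

We turn to convergence. Following Miyadera and Kobayasi [17], call $(y_n)$ an *almost-orbit* of $T$ if $\sup_m\|T^my_n-y_{n+m}\|\to0$ as $n\to\infty$.

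**Lemma 3.3** *Let $X$ be a Banach space with a rigid norm, and let $T:X\to X$ be nonexpansive. Every bounded almost-orbit $(y_n)$ with $\|y_{n+1}-y_n\|\to0$ converges strongly to a fixed point of $T$.*

*Proof* Fix $M,\eta$ for which there is no ladder, and suppose that $(y_n)$ has no convergent subsequence. Then it has a separated subsequence. By Ramsey's theorem, a further subsequence has all mutual distances in $[\varrho,(1+\eta)\varrho]$ for some $\varrho>0$.

From this subsequence choose $n_1<\dots<n_M$ successively so that
$$\sup_m\|T^my_{n_a}-y_{n_a+m}\|\le\eta\varrho/2,\qquad \|y_{n_c+n_a}-y_{n_c}\|\le\eta\varrho/2\quad(a<c).$$
For $a\ne c$, the point $T^{n_c}y_{n_a}$ is then within $\eta\varrho$ of $y_{n_{\max(a,c)}}$. So $x_a=y_{n_a}/\varrho$ and $R_cz=\varrho^{-1}T^{n_c}(\varrho z)$ form an $(M,\eta)$-ladder, a contradiction.

Thus a subsequence converges to some $p$. Since $\|Ty_n-y_n\|\to0$, we have $Tp=p$. Finally, $\sup_m\|y_{n+m}-p\|\le\|y_n-p\|+o(1)$, so $y_n\to p$. □

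**Theorem 3.2** *Let $X$ be a Banach space with a rigid norm. Let $C$ be a closed convex nonexpansive retract of $X$, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$.*

(i) *For every $t\in(0,1)$ and every starting point in $C$, the sequence* (1.2) *converges strongly to a point of $F(T)$.*

(ii) *If the norm is also uniformly convex, then for every $x\in C$ the means $m^{-1}\sum_{i<m}T^{n+i}x$ converge strongly as $m\to\infty$, uniformly in $n$, to a point of $F(T)$.*

(iii) *If $A$ is an $m$-accretive operator in $X$ with a zero and $\tau>0$, then every sequence $x_{n+1}=(I+\tau A)^{-1}x_n$ converges strongly to a zero of $A$.*

*Proof* Replacing $T$ by $TQ_C$, we may assume $C=X$.

The sequences in (i) and (iii) are bounded orbits of nonexpansive self-mappings of $X$. They satisfy $\|x_{n+1}-x_n\|\to0$. In (i) this is Ishikawa's theorem for averaged mappings with bounded orbits [3]. In (iii) it is the corresponding result of Reich and Shafrir for firmly nonexpansive mappings [18]. Both results hold in every Banach space, so Lemma 3.3 applies.

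For (ii), observe that $\lim_n\|y_n-y'_n\|$ exists for any two almost-orbits. By uniform convexity, a convex combination of two bounded almost-orbits is therefore an almost-orbit. So the classes of bounded almost-orbits form a closed, convex, shift-invariant subset of $\ell_\infty(X)/c_0(X)$. The natural linear map into $\widetilde X$ is isometric on this subset.

It follows that the closed convex hull of the shifts of $(T^nx)$ is affinely isometric to a bounded closed convex subset of a uniformly convex space. By Browder's fixed point theorem, the shift has a fixed point in this hull. That point is represented by an almost-orbit with $\|y_{n+1}-y_n\|\to0$, which converges to some $p\in F(T)$ by Lemma 3.3.

Consequently, for every $\varepsilon>0$ there is a finite convex combination with
$$\limsup_n\Big\|\sum_ia_iT^{n+i}x-p\Big\|<\varepsilon.$$
Averaging over $m$ consecutive indices gives $\sup_n\|m^{-1}\sum_{i<m}T^{n+i}x-p\|\le\varepsilon+O(1/m)$. □

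Now take $\alpha_n=0$ and $\mu_i^{(n)}=\mu_i$ in (1.3). The scheme becomes
$$x_{n+1}=(1-t_n)x_n+t_n\sum_{i=1}^\infty\mu_iT_ix_n,\tag{3.9}$$
with $t_n=\gamma_n(1-\alpha)+(1-\gamma_n)(1-\beta_n)$.

**Theorem 3.3** *Let $X$ have a rigid, $q$-uniformly smooth norm, and let $C$ be a closed convex nonexpansive retract of $X$. Let $T_i:C\to C$ be $\lambda$-strict pseudo-contractions with $\mathfrak F=\bigcap_iF(T_i)\ne\emptyset$. Assume that:*

(i) $\mu_i>0$ *and* $\sum_i\mu_i=1$;

(ii) $0\le t_n\le1$, $\sup_nt_n<(q\lambda/C_q)^{1/(q-1)}$ *and* $\sum_nt_n=\infty$.

*Then, for every starting point in $C$, the sequence* (3.9) *converges strongly to a point of $\mathfrak F$.*

*Proof* Fix $p\in\mathfrak F$. By (1.1), $\|x-T_ix\|\le\lambda^{-1/(q-1)}\|x-p\|$, so $A=I-\sum_i\mu_iT_i$ is well defined. As in [11, Lemma 2.11], summing (1.1) and using convexity of $\|\cdot\|^q$ shows that $A$ satisfies (1.1) and that $A^{-1}(0)=\mathfrak F$.

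*Step 1. A summability estimate.* Lemma 2.1 gives
$$\|x_{n+1}-p\|^q\le\|x_n-p\|^q-t_n(q\lambda-C_qt_n^{q-1})\|Ax_n\|^q.$$
So $(x_n)$ is bounded and $\sum_nt_n\|Ax_n\|^q<\infty$.

Put $\tau_n=\sum_{i<n}t_i$, and let $x(\tau)$ be the piecewise affine curve with $x(\tau_n)=x_n$. Then $\int_0^\infty\|x'\|^q<\infty$. In particular, the oscillation of $x(\cdot)$ on $[m,m+1]$ tends to zero.

*Step 2. Comparison with a flow.* The operator $A$ is Lipschitz and accretive, and $I-A$ maps $C$ into $C$. Hence $u'=-Au$ defines a semigroup of nonexpansive self-mappings of $C$. Let $S$ be its time-one map.

Let $u$ be the solution with $u(m)=x(m)$. For $\tau>m$ in $(\tau_n,\tau_{n+1})$, (1.1), Lemma 2.1 and Young's inequality give
$$\begin{aligned}\frac1q\frac d{d\tau}\|u-x\|^q&=-\langle Au-Ax_n,j_q(u-x)\rangle\\&\le-\lambda\|Au-Ax_n\|^q+K\|Au-Ax_n\|\,\|x-x_n\|^{q-1}\\&\le K'\|Ax_n\|^q.\end{aligned}$$
Therefore
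$$\sup_{\tau\ge m}\|u(\tau)-x(\tau)\|^q\le qK'\int_m^\infty\|x'\|^q\to0.$$

Thus $(x(m))$ is a bounded almost-orbit of $SQ_C$ whose successive differences tend to zero. By Lemma 3.3 it converges, and by Step 1 so does $(x_n)$. Since $\liminf_n\|Ax_n\|=0$, the limit belongs to $\mathfrak F$. □

**Remark 3.1** The retract assumption in Theorem 3.2(i) cannot be omitted. Write $\ell_2=H_0\oplus_2(\ell_2)^4$ with $H_0$ infinite-dimensional, and let $E_\nu=V_\nu$ be the four inclusions. Starting from the Hilbert norm, apply the constructions of Lemmas 3.1, 2.2 and 3.2, in that order.

The first two constructions preserve invariance under the orthogonal group of $H_0$. The third does not change the norm on $H_0$. We obtain rigid norms, arbitrarily close to the Hilbert norm, for which $H_0$ is still a Hilbert space. By [5], some bounded closed convex subset of $H_0$ carries a nonexpansive self-mapping for which (1.2) does not converge strongly.

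**Remark 3.2** These results relate to earlier work as follows.

(i) Theorem 3.3 keeps the domain hypothesis of [11], without requiring $Q_C$ to be sunny. For fixed positive weights and rigid norms, it obtains strong convergence without $\phi$ and $F$. It does not assert that the limit solves the variational inequality that those terms are designed to select.

(ii) The counterexamples in [5-8] concern mappings or resolvents that are defined on, or extend to, all of Hilbert space. Theorems 3.1 and 3.2 show that the equivalent norms on $\ell_2$ admitting an everywhere defined counterexample to constant-step Mann or proximal iteration form a nowhere dense set.

(iii) The generic convergence theorems in [19] fix the norm and treat typical mappings. Here the norm is typical and all mappings are treated. A finite-dimensional precedent for the rigidity of typical norms is the work of Bosznay and Garay [20] on norm-one projections.

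(iv) Nonexpansiveness is always measured in the rigid norm, so no convergence is claimed for the usual norms of $\ell_p$ or $L_p$. We do not know whether (H2) and (H3) can be removed from Theorem 3.1.
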